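# Variable Length Path Coupling: Sharp Dependence on the Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The variable length path coupling theorem of Hayes and Vigoda bounds the mixing time of a finite Markov chain in terms of the maximum length of a contracting partial coupling. We show that the maximum can be replaced by the average of the longest $1/W$ fraction of the lengths, where $W$ bounds the growth of the distance before the coupling ends. The only cost is a factor $e$ inside a logarithm. The coupling need not be Markovian, and its length need only have finite mean. For every integer $W$ and every summable bound on the tail of the length, the new coefficient is optimal in the limit of weak contraction and large diameter, even for reversible chains.

A second bound needs no moment assumption, and is optimal up to absolute constant factors in the mixing time, the contraction margin and the diameter. For lengths with exponential tails, we also reduce the dependence on the parameter $\gamma$ of Bordewich, Dyer and Karpinski from linear to logarithmic, and give examples in which the logarithm is needed.

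## 1 Introduction

### Overview

Path coupling, due to Bubley and Dyer [4], proves rapid mixing from a local hypothesis: two copies of the chain, started at neighboring states, move closer on average in one step. For some chains the contraction appears only after a random number of steps. Dyer et al. [6] introduced stopping times to handle this situation. Hayes and Vigoda [7] then proved a general theorem for partial couplings of random length, which has been applied to colorings [5] and to loss networks [8].

The theorem of [7] charges every round of the coupling its maximum possible length, so an unbounded length must first be truncated. Bordewich, Dyer and Karpinski [2, 3] obtained better bounds for Markovian couplings whose lengths have exponential tails.

In this paper we determine what a round should be charged, for an arbitrary length distribution and without a Markov assumption on the coupling. The answer lies between the mean length and the maximum length. (The upper bounds are stated in Section 3 and the lower bounds in Section 5.)

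### Couplings of Random Length

Let $d$ be a path metric on the state space, with diameter $d_{\max}$. Suppose that each pair of neighbors $(x,y)$ has a coupling $(X_t,Y_t)$, run for a random time $T$, such that
$$\mathbb E\, d(X_T,Y_T)\le\beta\, d(x,y),\qquad \beta<1 .$$
When $T\le T_{\max}$, Hayes and Vigoda [7, Theorem 5] prove
$$\tau_{\rm mix}\le T_{\max}\left\lceil\frac{\ln(4d_{\max})}{1-\beta}\right\rceil. \tag{1}$$

Let $W$ be the largest factor by which the distance can grow before time $T$. Let $\overline W\ge W$ be the largest distance reached up to and including time $T$. If $\mathbb E T\le\mu$, truncation gives a bound of order $\mu\overline W(1-\beta)^{-2}\ln(4d_{\max})$. If $T$ is dominated by a geometric variable of mean $\mu$, it gives order $\mu\ln\big(2\overline W/(1-\beta)\big)(1-\beta)^{-1}\ln(4d_{\max})$. Both bounds are in [7, Corollary 6 and Remark 7].

The strongest later results we know of are those of [3], which improve on [2]. They concern Markovian couplings that, whatever the past, end within $k$ further steps with probability at least $p$. When $T$ is the first time the distance changes, [3, Theorem 2.4] gives order $(k/p)(1-\beta)^{-1}\ln(4d_{\max})$. For other stopping times, [3, Theorem 2.6] has an extra factor $1-\beta+\gamma$. Here $\gamma$ is the largest conditional expectation of $d(X_T,Y_T)/d(x,y)$ given an unfinished run. The correct dependence on $\gamma$ is left open in [3, Remark 2.10].

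Our main theorem involves the quantity
$$M(w):=\max_{(x,y)}\ \sum_{t\ge0}\min\{1,\ w\Pr(T>t)\}, \tag{2}$$
where the maximum is over neighboring initial states. For $w\ge1$, the sum is the average of $T$ over its top $1/w$ fraction, also known as a conditional value at risk. The theorem implies
$$\tau_{\rm mix}\le\left\lceil M(W)\,\frac{\ln(4e\,d_{\max})}{1-\beta}\right\rceil. \tag{3}$$
We always have $M(W)\le T_{\max}$, and $M(W)\le W\mu$ when $\mathbb ET\le\mu$. In particular, (3) saves a factor of order $1/(1-\beta)$ over the first-moment bound of [7]. We also treat lengths of infinite mean, and replace the factor $1-\beta+\gamma$ of [3] by $O(\log(2+\gamma))$.

The proof works directly with total variation distances and does not build a full coupling. Its starting point is an analytic form of the induction and the truncation in [7]. The new step is to average over truncation times, with weights taken from the bound being proved.

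### Matching Lower Bounds

Fix a summable bound on the tail of $T$ and an integer $W$. We construct reversible chains showing that no smaller coefficient can replace $M(W)$ in (3), as first $\beta\to1$ and then $d_{\max}\to\infty$. For example, the mean length alone is not enough: one can have $\mathbb ET<2$ and mixing time of order $d_{\max}/(1-\beta)$. A variant of the construction shows that the factor $\log\gamma$ is necessary when $\beta\ge1/2$ and the diameter is allowed to be as large as $\gamma^2$.

Our results concern the general theorem of [7]. Its application to colorings has been superseded by other methods. For instance, Boban et al. [1] prove $O(n\log n)$ mixing with $(1+\delta)\Delta$ colors on all graphs of maximum degree $\Delta\ge\Delta_0(\delta)$.

## 2 Preliminaries

We consider an ergodic chain on a finite set $\Omega$, $|\Omega|\ge2$, with transition matrix $P$ and stationary distribution $\pi$. For $0<\epsilon<1$, let
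$$\tau(\epsilon):=\min\Big\{t:\max_x d_{TV}(P^t(x,\cdot),\pi)\le\epsilon\Big\},\qquad \tau_{\rm mix}:=\tau(1/4).$$
We write $a\wedge b$ for $\min\{a,b\}$, and $\mathbb E(Z;B)$ for $\mathbb E(Z\mathbf 1_B)$.

**Definition 1.** A *path-generating set* is the edge set $S$ of a connected graph on $\Omega$, with positive integer weights. The shortest-path metric of this graph is $d$, and its diameter is $d_{\max}$.

The next lemma is the basic principle of path coupling [4].

**Lemma 2.** *For a pseudometric $\rho$ on $\Omega$, let $\|\rho\|:=\max_{(x,y)\in S}\rho(x,y)/d(x,y)$. Then $\rho(x,y)\le\|\rho\|\,d(x,y)$ for all $x,y\in\Omega$.*

*Proof.* Apply the triangle inequality along a shortest path from $x$ to $y$. $\square$

Define
$$\Delta_t(x,y):=d_{TV}(P^t(x,\cdot),P^t(y,\cdot)),\qquad u(t):=\|\Delta_t\| .$$
Each $\Delta_t$ is a pseudometric, $\Delta_t(x,y)$ is nonincreasing in $t$, and $u(t)\le1$. By Lemma 2,
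$$\Delta_t(x,y)\le\min\{1,\ u(t)\,d(x,y)\}\qquad\text{for all }x,y\in\Omega. \tag{4}$$
Averaging over $y$ drawn from $\pi$ gives
$$d_{TV}(P^t(x,\cdot),\pi)\le d_{\max}\,u(t). \tag{5}$$
So our task is to bound $u(t)$.

## 3 Partial Couplings of Random Length

### 3.1 Definitions

The following is Definition 3 of [7], written as an identity.

**Definition 3.** A *variable length partial coupling* assigns to each $(x,y)\in S$ a random finite sequence $(X_t,Y_t)_{0\le t\le T}$ with $(X_0,Y_0)=(x,y)$, such that for every $t\ge0$,
$$P^t(x,\cdot)=\mathbb E\,P^{\,t-(T\wedge t)}(X_{T\wedge t},\cdot),\qquad P^t(y,\cdot)=\mathbb E\,P^{\,t-(T\wedge t)}(Y_{T\wedge t},\cdot). \tag{6}$$

For such a coupling, let
$$R_t:=\frac{d(X_t,Y_t)}{d(x,y)},\qquad \beta:=\max_{(x,y)\in S}\mathbb E R_T .$$
Let $W$ be the largest value taken by $R_t$ with positive probability on the event $\{t<T\}$, over all $t$ and all $(x,y)\in S$. For $w>0$, define $M(w)$ by (2), with the maximum over $S$.

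**Remark 4.** **A.** Suppose both copies are Markov chains with matrix $P$ with respect to a common filtration, and $T$ is a finite stopping time of that filtration. Then (6) holds by optional stopping. Our upper bounds use only (6).

**B.** If $\beta<1$, then $\Pr(T>0)>0$ for every pair in $S$. Hence $M(w)>0$ and $1\le W\le d_{\max}$.

### 3.2 Statement of Results

Our main result is as follows.

**Theorem 5.** *Suppose a variable length partial coupling has $\beta<1$, and $\mathbb ET<\infty$ for every pair in $S$. Then*
$$\tau(\epsilon)\ \le\ \left\lceil\frac1{1-\beta}\int_0^{d_{\max}/\epsilon}M(w\wedge W)\,\frac{dw}{w}\right\rceil\ \le\ \left\lceil M(W)\,\frac{\ln(e\,d_{\max}/\epsilon)}{1-\beta}\right\rceil .$$

Moment and tail estimates for $T$ turn this into explicit bounds (proved in Section 4.3).

**Corollary 6.** *Suppose a variable length partial coupling has $\beta<1$.*

*(i) If $p\ge1$ and $\mathbb E(T^p)\le\mu^p$ for every pair in $S$, then*
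$$\tau(\epsilon)\le\left\lceil\frac{\mu W^{1/p}}{1-\beta}\Big(p+\ln\frac{d_{\max}}{\epsilon W}\Big)\right\rceil .$$

*(ii) If $\mu>1$ and $\Pr(T>t)\le(1-1/\mu)^t$ for every pair in $S$ and every integer $t\ge0$, then*
$$\tau(\epsilon)\le\left\lceil\frac{\mu\ln(eW)}{1-\beta}\,\ln\frac{e\,d_{\max}}{\epsilon}\right\rceil .$$

**Remark 7.** Compared with [7, Remark 7], part (i) with $p=1$ removes a factor $1/(1-\beta)$, and part (ii) removes $1/(1-\beta)$ from the logarithm. If $T$ is the first time the distance changes, then $W=1$ and part (i) gives $\lceil\mu\ln(e\,d_{\max}/\epsilon)/(1-\beta)\rceil$ whenever $\mathbb ET\le\mu$. For Markovian couplings, this last bound improves [3, Theorem 2.4] only by a constant factor.

The next theorem covers lengths of infinite mean. It also uses averaged distances in place of the worst case $W$.

**Theorem 8.** *Suppose a variable length partial coupling has $\beta<1$. For $w\ge1$, let $N(w)$ be the least positive integer $N$ such that, for every $(x,y)\in S$,*
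$$\sum_{t=0}^{N-1}\min\left\{1,\ \frac{\mathbb E\big(w\wedge d(X_t,Y_t);\,T>t\big)}{d(x,y)}\right\}\le\frac{(1-\beta)N}{2}. \tag{7}$$
*Then $N(w)$ is finite, and with $J=\lceil\log_2(d_{\max}/\epsilon)\rceil$,*
$$\tau(\epsilon)\le\sum_{j=0}^{J-1}N(2^j).$$
*In particular, if $\mathbb E\sum_{t<T}R_t\le A$ for every pair in $S$, then $\tau(\epsilon)\le\lceil2A/(1-\beta)\rceil J$.*

When $T$ has an exponential tail, control of the final distance suffices.

**Theorem 9.** *Suppose a variable length partial coupling has $\beta<1$. Let $\mu>0$ and $\gamma\ge1$ be such that, for every pair in $S$ and every real $s\ge0$,*
$$\Pr(T>s)\le e^{1-s/\mu},\qquad \mathbb E(R_T;\,T>s)\le\gamma\Pr(T>s).$$
*Then*
$$\tau(\epsilon)\le\left\lceil\frac{4\mu\ln(e\gamma)}{1-\beta}\,\ln\frac{e\,d_{\max}}{\epsilon}\right\rceil .$$

**Remark 10.** In the setting of [3, Theorem 2.6], described in the introduction, $\Pr(T>s)\le(1-p)^{\lfloor s/k\rfloor}$. So Theorem 9 applies with $\mu=k/p$, and with the larger of $1$ and the parameter $\gamma$ of [3]. That parameter is at least $\beta$, so the factor $1-\beta+\gamma$ in [3] is at least $\max\{1,\gamma\}$. Theorem 9 replaces this factor by $O(1+\ln\max\{1,\gamma\})$.

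## 4 Proofs of the Upper Bounds

All three theorems rest on the following inequality, which describes the effect of cutting the coupling off at time $r$.

**Lemma 11.** *For $(x,y)\in S$ and integers $0\le r\le t$,*
$$\Delta_t(x,y)\le\mathbb E\big(\Delta_{t-T}(X_T,Y_T);\,T\le r\big)+\mathbb E\big(\Delta_{t-r}(X_r,Y_r);\,T>r\big).$$

*Proof.* Apply (6) at time $r$ and multiply by $P^{t-r}$. This gives $P^t(x,\cdot)=\mathbb E\,P^{\,t-(T\wedge r)}(X_{T\wedge r},\cdot)$, and likewise for $y$. Subtract the two identities and use convexity of the total variation norm. $\square$

If $T\le T_{\max}$, the choice $r=T_{\max}$ gives $u(t+T_{\max})\le\beta u(t)$, which recovers (1). To prove Theorem 5, we define an increasing function $L$ in Section 4.1. In Section 4.2 we show that $u(t)L(t)\le1$, by averaging Lemma 11 over $r$ with the increments of $L$ as weights.

### 4.1 Construction of the comparison function

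By (2), $M(w)$ is nondecreasing and $M(w)/w$ is nonincreasing. Moreover, $M(w)=wM(1)<\infty$ for $w\le1$. In particular, $M$ is finite, positive and continuous on $(0,\infty)$. Let
$$\Phi(z):=\int_0^z M(w\wedge W)\,\frac{dw}{w}.$$
The integrand is positive, continuous and nonincreasing, and equals $M(W)/w$ for $w\ge W$. So $\Phi$ is a concave increasing bijection of $[0,\infty)$.

Fix $0<a<1-\beta$ and let
$$L(s):=\Phi^{-1}(as),\qquad s\ge0 .$$
Then $L$ is convex and increasing, $L(0)=0$, and
$$L'(s)=\frac{a\,L(s)}{M(L(s)\wedge W)}\qquad\text{for }s>0. \tag{8}$$

### 4.2 Proof of Theorem 5

We claim that $u(t)L(t)\le1$ for every integer $t\ge0$. Suppose not, and let $t$ be least with $c:=u(t)L(t)>1$. Then $t\ge1$, and
$$u(s)L(s)\le c\qquad\text{for all integers }0\le s\le t. \tag{9}$$
Choose $(x,y)\in S$ with $\Delta_t(x,y)=u(t)d_0$, where $d_0:=d(x,y)\ge1$. For this pair, set
$$F(r):=\Pr(T>r),\qquad w:=L(t)\wedge W,\qquad H:=M(w).$$
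Let $m$ be the least nonnegative integer with $wF(m)\le1$. By (2),
$$m+w\sum_{r\ge m}F(r)\le H. \tag{10}$$
Concavity of $\Phi$ gives $at=\Phi(L(t))\ge L(t)\Phi'(L(t))=H$. Therefore $m\le H<t$. Convexity of $L$, together with (8), gives
$$L(t-m)\ge L(t)-mL'(t)=L(t)\Big(1-\frac{am}{H}\Big). \tag{11}$$

For $m\le r<t$, let $p_r:=L(t-r)-L(t-r-1)$. These weights are positive and sum to $L(t-m)$. When $T<t$, the weights with $r\ge T$ sum to $L(t-\max\{m,T\})\le L(t-T)$. When $T\ge t$, there are no such weights. Multiplying Lemma 11 by $p_r$ and summing, we get
$$L(t-m)\,\Delta_t(x,y)\le\mathbb E\big(L(t-T)\Delta_{t-T}(X_T,Y_T);\,T<t\big)+\sum_{r=m}^{t-1}p_r\,\mathbb E\big(\Delta_{t-r}(X_r,Y_r);\,T>r\big). \tag{12}$$
By (4) and (9), the first term on the right is at most $c\,\mathbb E\,d(X_T,Y_T)\le c\,d_0\beta$.

For the second term, fix $r$ and write $s=t-r\ge1$. On the event $\{T>r\}$ we have $d(X_r,Y_r)\le Wd_0$. Since $c\,d_0\ge1$, (4) and (9) give
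$$\Delta_s(X_r,Y_r)\le\min\Big\{1,\frac{c\,d_0W}{L(s)}\Big\}\le c\,d_0\,\frac{L(s)\wedge W}{L(s)} .$$
By convexity, $p_r\le L'(s)$. Using (8) and the fact that $z/M(z)$ is nondecreasing, we obtain on the same event
$$p_r\,\Delta_s(X_r,Y_r)\le c\,d_0\,a\,\frac{L(s)\wedge W}{M(L(s)\wedge W)}\le c\,d_0\,a\,\frac wH .$$
By (10), the second term of (12) is therefore at most
$$c\,d_0\,\frac aH\;w\sum_{r\ge m}F(r)\le c\,d_0\Big(a-\frac{am}H\Big).$$

By (11), the left side of (12) is at least $c\,d_0(1-am/H)$. Dividing by $c\,d_0$, we find
$$1-\frac{am}H\le\beta+a-\frac{am}H .$$
This contradicts $a<1-\beta$, and the claim follows.

Letting $a$ increase to $1-\beta$ gives $u(t)\,\Phi^{-1}((1-\beta)t)\le1$ for all $t$. By (5), we have $\tau(\epsilon)\le t$ whenever $(1-\beta)t\ge\Phi(d_{\max}/\epsilon)$. This is the first inequality of the theorem. The second holds because, for $z\ge1$,
$$\Phi(z)\le M(1)+M(W)\ln z\le M(W)\ln(ez). \qquad\square$$

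### 4.3 Proof of Corollary 6

(i) Fix a pair in $S$ and $w>0$. Let $T'$ be a nonnegative integer random variable with $\Pr(T'>t)=\min\{1,w\Pr(T>t)\}$. Then
$$(\mathbb ET')^p\le\mathbb E(T'^p)\le w\,\mathbb E(T^p).$$
Hence $M(w)\le\mu w^{1/p}$, and $\Phi(z)\le\mu W^{1/p}\big(p+\ln(z/W)\big)$ for $z\ge W$. Take $z=d_{\max}/\epsilon$.

(ii) Let $\rho=1-1/\mu$ and $f(w)=\sum_{t\ge0}\min\{1,w\rho^t\}$, so that $M\le f$ and $f(1)=\mu$. On $[1,W]$ the function $f$ is continuous and piecewise linear, with right derivative
$$\sum_{t:\,w\rho^t<1}\rho^t\le\frac{\mu}{w}.$$
Thus $M(W)\le\mu(1+\ln W)$. $\square$

### 4.4 Proof of Theorem 8

The idea is to sum distances over time. Time-integrated coupling distances are used in a related way by Redig and Völlering [9], and the same principle underlies the Datko–Pazy stability theorem for semigroups.

The $t$-th summand in (7) is at most $w\Pr(T>t)$, which tends to zero. So $N(w)$ is finite. Since $u(0)\le1$, it suffices by (5) to show that
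$$u(t_0)\le\frac1w\quad\text{implies}\quad u(t_0+N)\le\frac1{2w},\qquad\text{where }N=N(w).$$

Assume $u(t_0)\le1/w$. Fix $(x,y)\in S$, and let $\alpha_s$ be the $s$-th summand in (7). We have
$$\Delta_{t_0+s}(x,y)\le\mathbb E\big(\Delta_{t_0+s-T}(X_T,Y_T);\,T\le s\big)+\frac{d(x,y)}w\,\alpha_s . \tag{13}$$
If $\alpha_s=1$, this holds because $\Delta_{t_0+s}(x,y)\le\Delta_{t_0}(x,y)\le d(x,y)/w$. Otherwise it follows from Lemma 11 with $r=s$, since (4) gives $\Delta_{t_0}\le(w\wedge d)/w$.

Let $V$ be the pseudometric $\sum_{s=0}^{N-1}\Delta_{t_0+s}$. Sum (13) over $0\le s<N$ and use Lemma 2:
$$V(x,y)\le\mathbb E\,V(X_T,Y_T)+d(x,y)\frac{(1-\beta)N}{2w}\le d(x,y)\Big(\beta\|V\|+\frac{(1-\beta)N}{2w}\Big).$$
Maximizing over $S$ gives $\|V\|\le N/(2w)$. As $V\ge N\Delta_{t_0+N}$, we conclude that $u(t_0+N)\le1/(2w)$.

For the last assertion of the theorem, note that the left side of (7) is at most $A$. $\square$

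### 4.5 Proof of Theorem 9

We use the exponential weighting familiar from renewal theory. Let
$$\delta=1-\beta,\qquad b=\mu\ln(e\gamma),\qquad \lambda=\frac{\delta}{4b}.$$
Then $\lambda\mu\le\delta/4$, and the hypotheses give $\mathbb E(R_T;T>s)\le e^{-(s-b)/\mu}$. Since $e^{\lambda T}\le e^{\lambda b}+\int_b^\infty\lambda e^{\lambda s}\mathbf 1_{\{T>s\}}\,ds$,
$$\mathbb E\big(R_Te^{\lambda T}\big)\le e^{\delta/4}\Big(\beta+\frac{\lambda\mu}{1-\lambda\mu}\Big)\le\Big(1+\frac\delta3\Big)\Big(1-\frac{2\delta}3\Big)\le1-\frac\delta3 .$$

We claim that $u(t)\le e^{1-\lambda t}$ for all $t$. Otherwise, let $t$ be least with $c:=u(t)e^{\lambda t}>e$. As $u(t)\le1$, we have $t>1/\lambda$, and so
$$e^{\lambda t}\Pr(T>t)\le e\cdot e^{-(1/\mu-\lambda)/\lambda}\le e\cdot e^{-3/\delta}\le\frac{e\delta}3 .$$
Apply Lemma 11 with $r=t$ to a pair attaining $u(t)$. Using (4) and the minimality of $t$,
$$c\le c\,\mathbb E\big(R_Te^{\lambda T}\big)+e^{\lambda t}\Pr(T>t)\le c\Big(1-\frac\delta3\Big)+\frac{e\delta}3<c .$$
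This contradiction proves the claim, and (5) completes the proof. $\square$

## 5 Extremal Chains

A *tail* is a nonincreasing function $F:\{0,1,2,\dots\}\to[0,1]$ with $F(0)=1$ and $F(t)\to0$. In this section $\beta\in[0,1)$ is a prescribed number, and $W$ and $D$ are prescribed positive integers.

Let $\tau^*(F,\beta,W,D)$ be the supremum of $\tau_{\rm mix}$ over all reversible ergodic chains that have a path-generating set with $d_{\max}\le D$, and a variable length partial coupling satisfying
$$\mathbb ER_T\le\beta,\qquad \Pr(T>t)\le F(t)\ \text{ for all }t,\qquad R_t\le W\ \text{ for all }t<T$$
for every pair in $S$. Define
$$M_F(w):=\sum_{t\ge0}\min\{1,wF(t)\},\qquad I:=\int_0^{4D}M_F(w\wedge W)\,\frac{dw}w .$$
Let $N_F(w)$ be the least positive integer $N$ with $\sum_{t<N}\min\{1,wF(t)\}\le(1-\beta)N/2$.

The first theorem of this section shows that Theorems 5 and 8 are sharp.

**Theorem 12.** *Let $F$ be a tail.*

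*(a) Suppose $\sum_tF(t)<\infty$ and $D\ge2W$. Let $k=\lfloor D/(2W)\rfloor$ and $h_k=\sum_{i=1}^k1/i$. Then $\tau^*(F,\beta,W,D)\le\lceil I/(1-\beta)\rceil$ for every $\beta$, and*
$$\liminf_{\beta\uparrow1}\ \frac{\tau^*(F,\beta,W,D)}{I/(1-\beta)}\ \ge\ \frac{h_k-\frac23\sqrt{h_k}}{h_k+4}.$$
*The right side is at least $1/15$, and tends to $1$ as $D/W\to\infty$.*

*(b) For all $\beta$, $W$ and $D$, with $J=\lceil\log_2(4D)\rceil$,*
$$\tau^*(F,\beta,W,D)\ \le\ \sum_{j=0}^{J-1}N_F(2^j\wedge W)\ \le\ 6\,\tau^*\Big(F,\ 1-\frac{1-\beta}{11},\ W,\ 16D\Big).$$

For fixed summable $F$ and fixed $W$, we have $I\sim M_F(W)\ln D$ as $D\to\infty$. So part (a) gives the optimality of the coefficient in (3).

The second theorem matches Theorem 9 within the setting of [3]. A coupling with the properties below satisfies the hypotheses of Theorem 9 with $\mu=1/p$.

**Theorem 13.** *Let $\gamma\ge4$, $D\ge\gamma^2$, $0<p\le1/2$ and $1/2\le\beta<1$. There is an ergodic chain with a path-generating set of diameter at most $D$, a Markovian coupling, and a stopping time $T$ for each pair in $S$, such that:*

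- *$\mathbb ER_T\le\beta$, and $R_t\le\gamma$ for all $t\le T$;*
- *given any history with $T>t$, the probability that $T=t+1$ is at least $p$;*
- *the mixing time satisfies*
$$\tau_{\rm mix}\ge\frac{\lfloor\log_2\gamma\rfloor\,\lfloor\log_2D\rfloor}{24\,p\,(1-\beta)} .$$

Both theorems use one construction. In it, neighboring states either meet quickly or are pushed far apart, and the long runs of the coupling fall on the pairs that were pushed apart.

**Definition 14.** Let $\mathcal A$ be a finite set of *legs*. Give each $a\in\mathcal A$ a length $\ell_a$ and a mesh $w_a$, both positive integers, with $w_a$ dividing $\ell_a$. Let $K$ be a transition matrix on $\mathcal A\cup\{\partial\}$ for which $\partial$ is absorbing and reachable from every leg. Put $\ell_\partial=0$.

The *star chain* has states $(a,i)$ for $a\in\mathcal A$ and $0\le i\le\ell_a$, where all the states $(a,0)$ are identified with one state $o$. The set $S$ consists of the pairs $\{(a,i-1),(a,i)\}$, with weight one. Thus $d_{\max}\le2\max_a\ell_a$. From $(a,i)$ the chain moves as follows.

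- Draw $b$ from $K(a,\cdot)$ and, independently, $U$ uniformly from $[0,1)$.
- If $b=\partial$, move to $o$. Otherwise move to
$$\left(b,\ w_b\left\lfloor\frac{i\,\ell_b}{\ell_aw_b}+U\right\rfloor\right).$$

The *common coupling* moves two states on the same leg using the same $b$ and $U$. States on different legs move independently.

The state $o$ is absorbing, so we will perturb the star chain to make it ergodic.

**Observation 15.** *(i) Given $b$, a step of the common coupling from leg $a$ multiplies the expected distance by $\ell_b/\ell_a$. If $\ell_b=\ell_a$ and the current distance is $r\le w_b$, then the new distance is $w_b$ with probability $r/w_b$, and zero otherwise.*

*(ii) Let $Z$ be the time $K$ takes to reach $\partial$ from a given leg. Every ergodic chain whose transition matrix is sufficiently close to that of the star chain has*
$$\tau_{\rm mix}\ge\mathbb EZ-\tfrac23\sqrt{\operatorname{Var}Z}.$$

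*Proof.* Part (i) holds because $\lfloor z+U\rfloor$ is nondecreasing in $z$, has mean $z$, and increases by one when $z$ does.

For (ii), let $z$ be the claimed bound. We may assume $z>0$. By Cantelli's inequality, $\Pr(Z\ge z)\ge4/13$. The tip $(a,\ell_a)$ of a leg moves to the tip $(b,\ell_b)$ unless $b=\partial$. So the star chain, started at the tip of the given leg, first reaches $o$ at time $Z$. At time $t=\lceil z\rceil-1$, its total variation distance from the point mass at $o$ is therefore at least $4/13>1/4$.

This point mass is the only stationary distribution of the star chain. By compactness, the stationary distributions of chains converging to the star chain converge to it. Hence every sufficiently close ergodic chain has $\tau_{\rm mix}>t$. $\square$

Theorem 12 will follow from the next lemma, whose proof is in Section 5.1.

**Lemma 16.** *Let $F$ be a tail, and let $0=\ell_0<\ell_1<\dots<\ell_n\le D/2$ be integers. For $1\le j\le n$, let $w_j\le W$ be a positive divisor of $\ell_j$, and let $q_j\in(0,1]$ satisfy*
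$$\Big(1-\frac{\ell_{j-1}}{\ell_j}\Big)\sum_{t\ge0}q_j(1-q_j)^t\min\{1,w_jF(t)\}>1-\beta . \tag{14}$$
*Then*
$$\tau^*(F,\beta,W,D)\ \ge\ \sum_j\frac1{q_j}-\frac23\Big(\sum_j\frac1{q_j^2}\Big)^{1/2}\ \ge\ \frac13\sum_j\frac1{q_j}.$$

*Proof of Theorem 12.* The upper bounds on $\tau^*$ follow from Theorems 5 and 8. For the latter, note that the $t$-th summand in (7) is at most $\min\{1,(w\wedge W)F(t)\}$.

(a) Use the lengths $1,2,\dots,W,2W,\dots,kW$, with meshes $w_j=\ell_j\wedge W$. Let
$$H:=M_F(W),\qquad m_j:=\Big(1-\frac{\ell_{j-1}}{\ell_j}\Big)M_F(w_j)\le H,$$
$$A:=\sum_jm_j=\sum_{\ell=1}^W\frac{M_F(\ell)}\ell+H(h_k-1).$$
Fix $\theta>1$ and set $q_j=\theta(1-\beta)/m_j$. As $\beta\uparrow1$, the left side of (14) divided by $1-\beta$ tends to $\theta$, by monotone convergence. So Lemma 16 applies for $\beta$ close to one. Letting $\theta\downarrow1$, we obtain
$$\liminf_{\beta\uparrow1}\,(1-\beta)\,\tau^*(F,\beta,W,D)\ge A-\tfrac23\sqrt{HA}.$$

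It remains to compare $A$ with $I$. Since $M_F(w)/w$ is nonincreasing, we have $A\ge Hh_k$ and
$$I\le M_F(1)+\sum_{\ell=1}^W\frac{M_F(\ell)}\ell+H\ln\frac{4D}W .$$
Now $4D/W<8(k+1)$ and $h_k-1\ge\ln((k+1)/2)$. Hence $I\le A+(1+\ln16)H\le A+4H$.

With $y=A/H\ge h_k$, the lower limit in the theorem is thus at least $(y-\frac23\sqrt y)/(y+4)$. This function is increasing for $y\ge1$, equals $1/15$ at $y=1$, and tends to one.

(b) For $1\le j\le J$, let $w_j=2^{j-1}\wedge W$. If $2^{j-1}\le W$, let $\ell_j=2^{j-1}$. Otherwise let $\ell_j$ be the unique number in $[2^{j-1},2^j)$ of the form $2^iW$ with $i$ a positive integer. Then $w_j$ divides $\ell_j$, $\ell_j\ge2\ell_{j-1}$, and $\ell_J<8D$.

Since $F(0)=1$, we have $N_F(w_j)\ge2$. Put $n_j=N_F(w_j)-1$ and $q_j=1/n_j$. By the minimality of $N_F(w_j)$,
$$\sum_{t<n_j}\min\{1,w_jF(t)\}>\frac{(1-\beta)n_j}2 .$$
Also $(1-q_j)^t\ge1/e$ for $t<n_j$. So the left side of (14) exceeds $(1-\beta)/(4e)>(1-\beta)/11$. Lemma 16, applied with $1-(1-\beta)/11$ and $16D$ in place of $\beta$ and $D$, gives the lower bound $\frac13\sum_jn_j\ge\frac16\sum_jN_F(w_j)$. $\square$

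**Remark 17.** Theorem 12(a) also shows that Corollary 6 has the right order as $\beta\uparrow1$, when $D\ge2W$. Note that $I\ge M_F(v)\ln(4eD/v)$ for $1\le v\le W$.

For part (i), let $n\ge W$ be an integer, and take $F(t)=1/W$ for $1\le t<n$ and $F(t)=0$ for $t\ge n$. Then $M_F(W)=n$ and $\mathbb E(T^p)\le2n^p/W$, so the bound is attained up to a factor depending only on $p$. The case $n=W=D/2$ has $\mathbb ET<2$ and mixing time of order $D/(1-\beta)$.

For part (ii) with $\mu\ge2$, take $F(t)=(1-1/\mu)^t$ and $v=\sqrt W$, and use $M_F(v)\ge\max\{\mu,(\mu-1)\ln v\}$.

*Proof of Theorem 13.* Let
$$h=\lfloor\log_2\gamma\rfloor\ge2,\qquad J=\lfloor\log_2D\rfloor-h\ge\tfrac12\lfloor\log_2D\rfloor,\qquad q=2(1-\beta).$$
The legs are the pairs $(j,s)$ with $1\le j\le J$ and $0\le s<h$. We call $s$ the phase. Leg $(j,s)$ has length $2^{h+j-1}$ and mesh $2^s$, so $d_{\max}\le D$.

The chain $K$ stays put with probability $1-2p$, and otherwise *advances*. For $s<h-1$, an advance takes $(j,s)$ to $(j,s+1)$. An advance from $(j,h-1)$ leads to $(j-1,0)$ with probability $q$, and to $(j,0)$ otherwise. Here $(0,0)$ means $\partial$.

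From a pair in $S$, run the common coupling until the copies meet or there is an advance from phase $h-1$. Call this time $T$. While the copies differ, their positions determine their leg, so $T$ is a stopping time of the coupled chain.

By Observation 15(i) and induction, before time $T$ the distance in phase $s$ is at most $2^s$. An advance from phase $h-1$ does not increase the distance, so $R_t\le2^{h-1}\le\gamma$ for all $t\le T$. An advance from phase $s<h-1$ makes the copies meet with probability at least $1/2$, because the new mesh is $2^{s+1}$. Thus every step ends the coupling with conditional probability at least $p$.

Copies that have met stay together if the common coupling is continued. So $R_T$ equals the distance just after the first advance from phase $h-1$. By Observation 15(i), $\mathbb ER_T\le1-q/2=\beta$.

Start $K$ at $(J,0)$. One pass through the phases takes a sum of $h$ independent geometric times of mean $1/(2p)$. Each of the $J$ levels needs an independent geometric number of passes, of mean $1/q$. Hence
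$$\mathbb EZ=\frac{Jh}{2pq}.$$
A geometric variable has variance at most its squared mean. This property is preserved by sums of independent nonnegative variables, and by sums of an independent geometric number of independent copies. So $\operatorname{Var}Z\le(\mathbb EZ)^2$.

Finally, modify the chain so that, with a small probability $\kappa>0$, it jumps to a uniformly random state. Couple these jumps so that both copies land on the same state, which ends the coupling. The new chain is ergodic, and the properties of the coupling established above still hold. For small $\kappa$, Observation 15(ii) gives
$$\tau_{\rm mix}\ge\frac{\mathbb EZ}{3}=\frac{Jh}{12p(1-\beta)}. \qquad\square$$

### 5.1 Proof of Lemma 16

Consider the star chain with legs $1,\dots,n$, lengths $\ell_j$, meshes $w_j$, and
$$K(j,j-1)=q_j,\qquad K(j,j)=1-q_j,$$
where $0$ means $\partial$. Let $P$ be its transition matrix. From leg $n$, the time $Z$ is a sum of independent geometric variables, so
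$$\mathbb EZ=\sum_j\frac1{q_j},\qquad \operatorname{Var}Z\le\sum_j\frac1{q_j^2}. \tag{15}$$

**The partial coupling.** Fix a pair in $S$ on leg $j$, and run the common coupling. Let $G$ be the first time that $b=j-1$ is drawn, where the draws continue even if both copies are at $o$. Let $C$ be an independent integer random variable with $\Pr(C>t)=\min\{1,w_jF(t)\}$, so that $1\le C<\infty$. Let $T$ be the minimum of $G$, $C$ and the first meeting time. By Remark 4A, this is a variable length partial coupling.

Condition on $G>1$. By Observation 15(i), the first step sends the copies to consecutive multiples of $w_j$ with probability $1/w_j$, and otherwise makes them meet. They do not move again before time $G$. Hence $R_t\le w_j\le W$ for $t<T$, and for $t\ge1$,
$$\Pr(T>t)\le\frac1{w_j}\Pr(C>t)\le F(t).$$
For $t=0$ the bound holds because $F(0)=1$.

Since copies that meet stay together, $R_T$ equals the distance at time $G\wedge C$. Given $G$ and $C$, its expectation is $\ell_{j-1}/\ell_j$ if $G\le C$, and $1$ otherwise. The sum in (14) is $\Pr(G\le C)$, so
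$$\mathbb ER_T=1-\Big(1-\frac{\ell_{j-1}}{\ell_j}\Big)\Pr(G\le C)<\beta . \tag{16}$$

**A reversible perturbation.** A move of $P$ that changes the state goes to $o$, or to a lower leg, or from a non-multiple of the mesh to a multiple on the same leg. These moves form no cycle. So we can give the states integer ranks $r(x)$ such that $r(y)<r(x)$ whenever $x\ne y$ and $P(x,y)>0$.

For $0<\eta<1/|\Omega|$, define symmetric weights
$$c(x,x)=\eta^{r(x)}P(x,x),\qquad c(x,y)=\eta^{r(x)}P(x,y)+\eta^{r(y)}P(y,x)\quad(x\ne y),$$
and let $P_\eta(x,y)=c(x,y)/\sum_zc(x,z)$. This chain is reversible. It is irreducible because every state leads to $o$ under $P$, and aperiodic because $c(o,o)>0$. Moreover,
$$\sum_zc(x,z)\le\eta^{r(x)}(1+\kappa),\qquad\text{where }\kappa:=|\Omega|\eta .$$
Therefore $P_\eta\ge(1-\kappa)P$ entrywise, and $P_\eta=(1-\kappa)P+\kappa P'$ for some transition matrix $P'$.

Modify the partial coupling as follows. At each step, with probability $\kappa$, move the two copies independently according to $P'$ and stop. Otherwise take the step described above. This is a variable length partial coupling for $P_\eta$. Its length is at most the original length $T$, and before its last step it agrees with the original coupling. So it satisfies the same bounds $F$ and $W$.

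Its expected final distance exceeds the original one by at most $D\,\mathbb E\big(1-(1-\kappa)^T\big)$, which tends to zero with $\eta$. Since (16) is strict and $S$ is finite, for small $\eta$ the chain $P_\eta$ is one of those in the definition of $\tau^*(F,\beta,W,D)$.

As $P_\eta\to P$, Observation 15(ii) and (15) give the first inequality of the lemma. The second follows from $\sum_jq_j^{-2}\le(\sum_jq_j^{-1})^2$. $\square$
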